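# The Exact Recovery Cutoff for Low Rank Mixtures of Matrix-Valued Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering methods for matrix data, such as low rank $k$-means and low rank convex clustering, rest on the expectation that low rank centers are easier to tell apart than arbitrary ones. In this paper, we determine by how much. We consider $n$ matrices of size $d_1\times d_2$, with $d_1\asymp d_2$, drawn from a mixture of a fixed number of isotropic Gaussians whose centers differ by matrices of rank $r=o(d_2)$. We give a separation, in closed form, with two properties. If every pair of centers exceeds it by a fixed factor, all labels can be recovered. If one pair falls short of it by a fixed factor, every method fails in the worst case. For two balanced clusters of $d\times d$ matrices with noise level $\sigma$, this cutoff is
$$\sigma\Big(\sqrt{2\log n}+\sqrt{2\log n+4rd/n}\Big)\Big(1+\frac{r^2}{2n\log n}\Big)^{-1/4}.$$
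In particular, low rank gives no first-order gain over vectorization once $r\gg\sqrt{n\log n}$, however small $r/d$ is. We attain the cutoff in polynomial time when $r\gg\sqrt n$ or $d\ll\sqrt n\log n$, and by exhaustive search otherwise.

## 1. Introduction

A basic question about a clustering problem is how far apart the clusters must be for all labels to be recoverable. For Gaussian mixtures of vectors, the answer is known with its exact constant. Ndaoud [15], for two symmetric clusters, and Chen and Yang [3], for $K$ clusters of equal size in $\mathbb R^p$, showed that exact recovery becomes possible at the squared separation
$$\Delta_{\rm vec}^2=4\sigma^2\Big(1+\sqrt{1+\frac{Kp}{n\log n}}\Big)\log n. \tag{1.1}$$
Recent refinements concern partial recovery [21] and the critical window [22].

When the observations are $d_1\times d_2$ matrices, (1.1) applies with $p=d_1d_2$, but it ignores the fact that the centers often have low rank. Lyu and Xia [13, 14] therefore studied the low rank mixture model
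$$A_i=M_{s_i}+\sigma E_i,\qquad i\in[n]. \tag{1.2}$$
Here the labels are independent with $\mathbb P(s_i=k)=\pi_k$ for $k\in[K]$, and the $E_i$ are independent standard Gaussian matrices. Lin and Zhang [12] added a nuclear norm penalty to convex clustering in order to exploit the same structure. Both lines of work raise the question of what replaces (1.1) when the rank is small.

The available theory falls into two groups. On the convex side, [12] extends the recovery guarantees of [10, 19] to the penalized model. With uniform weights, its exact recovery condition asks for a separation larger than the diameter of a cluster, which is of order at least $\sigma\sqrt{d_1d_2}$, and a small rank does not weaken this condition. On the nonconvex side, [13] shows that a well initialized low rank Lloyd algorithm has error rate $\exp(-(1-o(1))\Delta^2/8\sigma^2)$ at separation $\Delta$. For fixed $K$ and well conditioned centers of rank $r$, this requires $\Delta^2\gg\sigma^2r^2(1+d_1/n)$. It thus identifies the cutoff only when estimating the centers costs nothing and the cutoff is $8\sigma^2\log n$. The paper [14] gives minimax estimation rates for two symmetric clusters, together with evidence for a computational barrier.

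We determine the cutoff when the aspect ratio is bounded and the differences of the centers have rank $o(d_2)$. No relation between $n$ and the dimensions is assumed. Our contributions are as follows.

1. We give a closed-form pairwise separation that suffices for exact recovery and cannot be lowered by a constant factor for any pair. For two clusters it is the exact minimax cutoff.
2. We solve the underlying denoising problem on both sides of the spectral threshold. Below that threshold no singular value separates from the noise, yet the bulk of the spectrum carries enough information to decide exact recovery when $r^2\gtrsim n\log n$.
3. We give a polynomial-time method that reaches the cutoff whenever $\Delta^2\gg\sigma^2\sqrt{d_1d_2/n}$.

Section 2 states the cutoff and reduces it to denoising, which is treated in Section 3. Section 4 presents the polynomial-time method, and Section 5 concludes.

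**Notation.** We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. The letter $Z$ denotes a standard Gaussian $d_1\times d_2$ matrix, independent of the signal to which it is added. Positive constants $c,C$ do not depend on $n$ and may change from line to line. We put $d:=\sqrt{d_1d_2}$. If $Y=\sqrt d\sum_iy_ia_ib_i^\top$ is a singular value decomposition, we call $y_1\ge y_2\ge\cdots$ the *normalized singular values* of $Y$. For an odd function $f$ we set $f[Y]:=\sqrt d\sum_if(y_i)a_ib_i^\top$. We use the standard bound $\|f[Y]-f[Y']\|_F\le{\rm Lip}(f)\|Y-Y'\|_F$ and standard Gaussian matrix estimates [20].

## 2. Theoretical Guarantees for Cluster Recovery

Throughout, $K\ge2$ and $\pi_1,\dots,\pi_K>0$ are fixed, and $d_1/d_2\to\beta\in[1,\infty)$. *Exact recovery* means returning the partition of $[n]$ induced by the labels.

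### 2.1. The Cutoff for Exact Cluster Recovery

Let $\omega:=\beta^{1/2}+\beta^{-1/2}$, and define
$$g(x):=\frac{(x-1/x)^2}{x+1/x+\omega}\quad(x>1),\qquad g(x):=0\quad(0\le x\le1).$$
For $x>1$ and $z=x+1/x$ we have $g=z-\omega+(\omega^2-4)/(z+\omega)$. It follows that $g$ is convex, $1$-Lipschitz and strictly increasing on $[1,\infty)$, and that $x-\omega\le g(x)\le x$. By convexity, $g(x)/x$ is nondecreasing.

Given a rank $r\ge1$ and a level $L>0$, define $x_*>1$ and $\xi\in(0,1)$ by
$$rd\,g(x_*)=L,\qquad \frac{r^2\xi^2}{1-\xi^2}=L. \tag{2.1}$$
The effective sample size of a pair of clusters is $m_{kl}:=n\pi_k\pi_l/(\pi_k+\pi_l)$. The cutoff is given by
$$\bar\Delta(r,m)^2:=\frac{\sigma^2rd}{m}\,x_*\,\xi,\qquad\text{where }L=8m\log n\text{ in (2.1)}. \tag{2.2}$$

**Theorem 2.1.** *Consider model (1.2) and fix $\varepsilon\in(0,1)$.*

(i) *Let $1\le r_{kl}=o(d)$ for $k<l$. There is an estimator, depending on $\sigma$, $\varepsilon$, $\pi$ and $(r_{kl})$, that achieves exact recovery w.h.p., uniformly over all centers satisfying*
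$${\rm rank}(M_k-M_l)\le r_{kl},\qquad\|M_k-M_l\|_F\ge(1+\varepsilon)\bar\Delta(r_{kl},m_{kl}),\qquad k<l. \tag{a}$$

(ii) *Let $1\le r=o(d)$. There is a prior on centers of rank at most $r$ such that, almost surely,*
$${\rm rank}(M_1-M_2)\le r,\qquad\|M_1-M_2\|_F\ge(1-\varepsilon)\bar\Delta(r,m_{12}), \tag{b}$$
*and under which every estimator achieves exact recovery with probability tending to zero. All other pairs of centers can be taken arbitrarily far apart. If $\pi_1=\pi_2$, then $M_2=-M_1$.*

For $K=2$, the theorem shows that $\bar\Delta(r,m_{12})$ is the minimax cutoff over all pairs with ${\rm rank}(M_1-M_2)\le r$. It is also the cutoff in the symmetric model $M_1=-M_2$ of [14].

**Remark 2.2.** Let $d_1=d_2$ and $\pi=(1/2,1/2)$. Then (2.2) is the formula in the abstract, and it passes through five regimes.

| Regime | $\bar\Delta^2/\sigma^2$, to first order |
|---|---|
| $rd\ll n\log n$ | $8\log n$ |
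| $rd\asymp n\log n$ | $\big(\sqrt{2\log n}+\sqrt{2\log n+4rd/n}\big)^2$ |
| $r^2\ll n\log n\ll rd$ | $4rd/n$ |
| $r^2\asymp n\log n$ | $(4d/n)\big(r^{-2}+(2n\log n)^{-1}\big)^{-1/2}$ |
| $r^2\gg n\log n$ | $4d\sqrt{2(\log n)/n}$ |

In the third regime the cutoff contains no logarithm. In the fourth, the hardest instances produce no outlying singular value even when the data are averaged with the true labels, yet the cutoff is below (1.1) by a constant factor. More generally, for equal weights and $d^2\gg n\log n$,
$$\frac{\bar\Delta^2}{\Delta_{\rm vec}^2}=\frac{r}{\sqrt{r^2+8m_{12}\log n}}+o(1).$$
In high dimensions, the value of low rank is therefore decided by comparing $r$ with $\sqrt{n\log n}$, and not with $d$.

**Remark 2.3.** The theorem is stated in terms of the ranks of the differences, which are invariant under translation of the data. Suppose instead that each center has rank at most $r$ and that the weights are equal. The theorem then places the minimax separation between $\bar\Delta(r,m_{12})$ and $\bar\Delta(2r,m_{12})\le\sqrt2\,\bar\Delta(r,m_{12})$. These bounds agree in the first and last regimes. We do not determine the constant for that class in the other three.

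### 2.2. Proof of Theorem 2.1

We take $\sigma=1$ in all proofs. We also pass freely to subsequences along which ratios such as $L/r^2$ converge in $[0,\infty]$.

A matrix $W$ of unit Frobenius norm separates fresh samples from clusters $k$ and $l$ with error $o(1/n)$ once $\langle W,M_k-M_l\rangle$ exceeds $\sqrt{8\log n}$. The next two propositions show that exact recovery is governed by the margin that can be learned from *labeled* data. Comparisons with an oracle who knows the other labels are familiar from [1, 3, 15]. The versions below need no structure on the centers, and are proved in Appendix B.

**Proposition 2.4.** *Fix $J\ge4$ and $\varepsilon'>0$, and split $[n]$ into $J$ blocks whose sizes differ by at most one. Suppose that, for each union $\mathcal R$ of $J-3$ blocks, one can compute from $(A_i)_{i\in\mathcal R}$ a list $\mathcal W$ of at most $4^n$ matrices of unit Frobenius norm such that w.h.p.*
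$$\max_{W\in\mathcal W}\langle W,M_k-M_l\rangle\ge(1+\varepsilon')\sqrt{8\log n},\qquad k<l.$$
*Then exact recovery is possible w.h.p. If $|\mathcal W|=O(1)$, the additional computation takes polynomial time.*

**Proposition 2.5.** *Let $m=m_{12}$. Let $H$ be a square integrable random matrix, and put $h(\gamma):=\mathbb E[H\mid\sqrt\gamma H+Z]$. Suppose that, for some fixed $\delta,\kappa\in(0,1/4)$ and uniformly in $\gamma\in[(1-\delta)m,(1+2\delta)m]$,*
$$\mathbb E\|h(\gamma)\|_F^2=O(\log n),\qquad(1+\delta)\|h(\gamma)\|_F^2\le8(1-4\kappa)\log n\quad\text{w.h.p.} \tag{2.3}$$
*Let $\log t$ be uniform on $[0,\log(1+\delta)]$, independently of $H$. Set $M_k=\alpha_k\sqrt t\,H$ for $k=1,2$, where $\alpha_1=\pi_2/(\pi_1+\pi_2)$ and $\alpha_2=\alpha_1-1$, and let the other centers be deterministic. Then every estimator achieves exact recovery with probability tending to zero.*

We combine these with Theorems 3.1 and 3.2 of the next section.

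**Proof of Theorem 2.1.** (i) Choose $J$ with $(1-3/J)(1+\varepsilon)>1$. For disjoint nonempty sets $S,S'\subset\mathcal R$, with sample means $\bar A_S$ and $\bar A_{S'}$, put
$$Y(S,S'):=\Big(\frac{|S||S'|}{|S|+|S'|}\Big)^{1/2}(\bar A_S-\bar A_{S'}). \tag{2.4}$$
Apply the three denoisers (3.1) to every $Y(S,S')$, with every parameter pair $(r,L)=(r_{kl},8m_{kl}\log n)$. Let $\mathcal W$ consist of the nonzero outputs, normalized. Then $|\mathcal W|\le3K^23^n\le4^n$ for large $n$.

If $S$ and $S'$ are the true clusters $k$ and $l$ within $\mathcal R$, then $Y(S,S')=\sqrt{m'}(M_k-M_l)+Z$ with $m'=(1-3/J+o_P(1))m_{kl}$. By (a), the squared norm of this signal is w.h.p. at least $(1+\varepsilon)rdx_*\xi$. Theorem 3.1 gives $W\in\mathcal W$ with
$$\langle W,M_k-M_l\rangle\ge\sqrt{(1+\varepsilon-o_P(1))L/m'}\ge\sqrt{(1+\varepsilon-o_P(1))\,8\log n}.$$
Proposition 2.4 now applies. The argument holds along every sequence of admissible centers, so it is uniform.

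(ii) Let $m=m_{12}$ and $L=8m\log n$. Let $H$ be a multiple of $UV^\top$, where $U\in\mathbb R^{d_1\times r}$ and $V\in\mathbb R^{d_2\times r}$ are independent standard Gaussian matrices. Scale it so that $\mathbb E\|H\|_F^2=(1-\varepsilon/2)^2\bar\Delta^2$. Choose $\delta$ and $\kappa$ so small that
$$(1+2\delta)(1-\varepsilon/2)<(1-\delta)(1-4\kappa).$$
For $\gamma$ in the range of Proposition 2.5, the matrix $X=\sqrt\gamma H$ has the prior of Theorem 3.2, with $c\,x_*\xi\le x\le(1-\varepsilon/2)x_*\xi$. We claim that $\widehat X=\sqrt\gamma\,h(\gamma)$ satisfies
$$\mathbb E\|\widehat X\|_F^2=O(L),\qquad\|\widehat X\|_F^2\le(1-\varepsilon/2+o_P(1))L. \tag{2.5}$$

If $L/(rd)$ stays bounded below, then $\xi\to1$ and $\mathbb E\|X\|_F^2=rdx=O(L)$. Since $g(x)\le(1-\varepsilon/2)g(x_*)$, Theorem 3.2(i) gives (2.5). If $L/(rd)\to0$, then $x_*\to1$, so $x\le(1-\varepsilon/2+o(1))\xi$. In this case Theorem 3.2(ii) and (2.1) give (2.5).

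Dividing (2.5) by $\gamma$ yields (2.3), so Proposition 2.5 applies. Finally, condition the prior on the event $(1-\varepsilon)\bar\Delta\le\|H\|_F\le\bar\Delta$, which holds w.h.p. For $k\ge3$, let the $M_k$ be widely spaced large multiples of a fixed rank one matrix. ∎

## 3. Bounds for Low Rank Denoising

In this section we observe $Y=X+Z$ and ask how large the margin $\langle W,X\rangle/\|W\|_F$ of an estimate $W$ can be.

### 3.1. Attainable Margin

The normalized singular values of $Z$ have upper edge $y_+:=\sqrt{\omega+2}$. Define two odd functions by
$$f_\xi(y):=\frac{y}{1+\xi^2+\xi\omega-\xi\min\{y^2,y_+^2\}},\qquad\eta(y):=\begin{cases}y^{-1}\sqrt{(y^2-\omega)^2-4},&|y|>y_+,\\0,&|y|\le y_+.\end{cases}$$
Let $\eta_r[Y]$ be a best rank $r$ approximation of $\eta[Y]$. Our three denoisers are
$$Y,\qquad f_\xi[Y],\qquad\eta_r[Y]. \tag{3.1}$$
The function $\eta$ is the optimal shrinker for fixed rank [6, 18]. On the bulk, $f_\xi[Y]$ is proportional to the gradient of a log-determinant. Such statistics govern detection below the spectral threshold [16]; see also [4] for the rectangular model.

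The next theorem allows a small perturbation of the signal, which is needed in Section 4.

**Theorem 3.1.** *Let $r=o(d)$ and $L\to\infty$, let $x_*$ and $\xi$ be given by (2.1), and fix $\varepsilon>0$. Suppose that $X$ is deterministic, with ${\rm rank}(X)\le r$ and $\|X\|_F^2\ge(1+\varepsilon)rdx_*\xi$. Let $Y=\widetilde X+Z$, where $\widetilde X$ is deterministic, has rank $o(d)$, and satisfies $\|\widetilde X-X\|_F=o(\|X\|_F)$. Then w.h.p. some nonzero matrix $W$ in (3.1) satisfies*
$$\langle W,X\rangle/\|W\|_F\ge\sqrt{(1+\varepsilon-o(1))L}.$$

### 3.2. The Posterior Mean Under a Least Favorable Prior

**Theorem 3.2.** *Let $r=o(d)$ and $X=\sqrt{x/d}\,UV^\top$, where $U\in\mathbb R^{d_1\times r}$ and $V\in\mathbb R^{d_2\times r}$ are independent standard Gaussian matrices. Assume that $\mathbb E\|X\|_F^2=rdx\to\infty$, and put $\widehat X:=\mathbb E[X\mid X+Z]$.*

(i) *If $\liminf x>0$, then $\|\widehat X\|_F^2\le rd\,(g(x)+o_P(x))$.*

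(ii) *If $\limsup x<1$, then $\dfrac{1-x^2}{r^2x^2}\,\|\widehat X\|_F^2\to1$ in $L^1$.*

Part (i) says that the rank one formula persists at sublinear rank. For symmetric matrices, results of this kind appear in [8, 17]. They concern the scale $rd$, on which the posterior mean vanishes when $x<1$. Part (ii) identifies it on the smaller scale $r^2$.

### 3.3. Proof of Theorem 3.1

Let $x_j$ and $\tilde x_j$ be the squared normalized singular values of $X$ and $\widetilde X$. Put
$$s:=\|X\|_F^2=d\sum_{j\le r}x_j,\qquad\Gamma:=d\sum_{j\le r}g(x_j).$$

**The margin of $\eta_r[Y]$.** We first show that
$$s\ge crd\ \text{ and }\ \Gamma\ge cs\quad\Longrightarrow\quad\frac{\langle\eta_r[Y],X\rangle}{\|\eta_r[Y]\|_F}\ge(1-o_P(1))\sqrt\Gamma. \tag{3.2}$$
Mirsky's inequality gives $d\sum_j|\tilde x_j-x_j|=o(s)$. Since $g$ is Lipschitz, Lemma A.1(ii) yields
$$d\sum_{i\le r}\eta(y_i)^2\le\Gamma+o_P(s),\qquad d\sum_{r<i\le2r}\eta(y_i)^2=o_P(s),\qquad\langle\eta[Y],\widetilde X_r\rangle=\Gamma+o_P(s).$$
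Here $\widetilde X_r$ is a best rank $r$ approximation of $\widetilde X$. The matrix $\widetilde X_r-X$ has rank at most $2r$ and Frobenius norm $o(\sqrt s)$. By von Neumann's trace inequality, both $\langle\eta[Y],\widetilde X_r-X\rangle$ and $\langle\eta[Y]-\eta_r[Y],X\rangle$ are $o_P(s)$. Thus $\langle\eta_r[Y],X\rangle=\Gamma+o_P(s)$, which proves (3.2).

**Case 1: $L/r^2\to\infty$.** Here $\xi\to1$, so $s/(rd)\ge(1+\varepsilon-o(1))x_*$. Jensen's inequality gives $\Gamma\ge rd\,g(s/(rd))$. As $g(x)/x$ is nondecreasing and $x_*>1$, we obtain both $\Gamma\ge cs$ and $\Gamma\ge(1+\varepsilon-o(1))L$. Now apply (3.2).

**Case 2: $L/r^2\to0$.** Here $s\ge(1+\varepsilon-o(1))d\sqrt L$ and $L=o(d^2)$. We have $\langle Y,X\rangle=(1+o_P(1))s$ and $\|Y\|_F^2=(1+o_P(1))(s+d^2)$. The function $s^2/(s+d^2)$ increases in $s$, so it is at least $((1+\varepsilon)^2-o(1))L$. Take $W=Y$.

**Case 3: $L/r^2$ has a finite positive limit.** Here $\xi$ has a limit in $(0,1)$, and $s\ge(1+\varepsilon)rd\xi\gg L$. If $\Gamma/s$ stays bounded below, (3.2) suffices. Assume therefore that $\Gamma=o(s)$.

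For every $\delta>0$ there is $C_\delta$ such that $(x-1)_+\le\delta x+C_\delta g(x)$. Hence $d\sum_j(x_j-1)_+=o(s)$. Let $X'$ be obtained from $X$ by capping its normalized singular values at $1$. Then $\|X-X'\|_F^2=o(s)$, so $s=O(rd)$, and $\bar x:=\|X'\|_F^2/(rd)$ satisfies $(1+\varepsilon-o(1))\xi\le\bar x\le1$.

Put $W=f_\xi[Y]$ and $W'=f_\xi[X'+Z]$. Since ${\rm Lip}(f_\xi)$ is bounded, $\|W-W'\|_F=o(\sqrt{rd})$. Also,
$$|\langle W',X-X'\rangle|\le\|W'\|_2\sqrt r\,\|X-X'\|_F=o_P(rd).$$
By Lemma A.1(iii) and the convexity of $x/(1-\xi x)$ on $[0,1]$,
$$\frac{\langle W,X\rangle}{\|W\|_F}\ge(1-o_P(1))\frac{r\bar x\sqrt{1-\xi^2}}{1-\xi\bar x}\ge(1+\varepsilon-o_P(1))\frac{r\xi}{\sqrt{1-\xi^2}}.$$
The last fraction equals $\sqrt L$ by (2.1). ∎

### 3.4. Proof of Theorem 3.2

Write $Y=X+Z$. Since $r=o(d)$, the $r$ nonzero normalized singular values of $X$ all equal $(1+o_P(1))\sqrt x$. Moreover, $\|X\|_F^2/(rdx)\to1$ in $L^2$.

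**Proof of (i).** If $x\to\infty$, use $\|\widehat X\|_F^2\le\mathbb E[\|X\|_F^2\mid Y]$ and $g(x)/x\to1$. Assume now that $x\to\theta^2\in(0,\infty)$.

The matrix $\widehat X$ is the gradient of the function $Y\mapsto\log\mathbb E_X\exp(\langle Y,X\rangle-\|X\|_F^2/2)$. This function is convex and invariant under left and right orthogonal transformations. The gradient of such a function has a simultaneous ordered singular value decomposition with its argument [11]. Hence
$$\widehat X=\sum_iw_ia_ib_i^\top,\qquad w_1\ge w_2\ge\dots\ge0,\qquad w_i=\mathbb E[a_i^\top Xb_i\mid Y].$$

Fix a small $\delta>0$ and let $I=\{i:y_i\ge y_+-\delta\}$. By the Marchenko–Pastur law and interlacing, $|I|\ge c_\delta d$ w.h.p. The ordering of the $w_i$ then gives
$$\sum_{i\notin I}w_i^2\le\frac{\|\widehat X\|_*^2}{|I|}=O_P(r^2)=o_P(rd),$$
where we used $\mathbb E\|\widehat X\|_*^2\le\mathbb E\|X\|_*^2\le r^2dx$.

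For the remaining terms, we use the notation of Appendix A.1. Let $\chi:\mathbb R\to[0,1]$ be continuous with compact support, equal to $1$ on $[y_+-\delta,y_++\theta+1]$ and to $0$ below $y_+-2\delta$. For $i\in I$, the vectors $(a_i;b_i)/\sqrt2$ are orthonormal, and w.h.p. they are fixed by $\chi(\mathcal Y)$. Therefore
$$\frac1d\sum_{i\in I}(a_i^\top Xb_i)^2\le\|\chi(\mathcal Y)^{1/2}\,\mathcal U\Theta\mathcal U^\top\chi(\mathcal Y)^{1/2}\|_F^2={\rm tr}\big[(\Theta\,\mathcal U^\top\chi(\mathcal Y)\,\mathcal U)^2\big].$$
As $\delta\to0$, the matrix $\int\chi\,d\nu_\theta$ tends to the atom of $\nu_\theta$ at the positive outlier, or to zero if $\theta\le1$. That atom has rank one and off-diagonal entry $\sqrt{g(\theta^2)}/(2\theta)$. By Lemma A.1(i), applied conditionally on $X$, the last trace is at most $r(g(\theta^2)+\rho_\delta+o_P(1))$, where $\rho_\delta\to0$ as $\delta\to0$.

The left side, divided by $r$, is bounded by the uniformly integrable variable $\|X\|_F^2/(rd)$. The bound therefore survives conditional expectation given $Y$. Jensen's inequality gives $\sum_{i\in I}w_i^2\le rd(g(\theta^2)+\rho_\delta+o_P(1))$. Letting $\delta\to0$ proves (i).

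**Proof of (ii): the bound in expectation.** Put $\lambda^2=x/d$. Let $(U',V')$ be a sample from the posterior, conditionally independent of $(U,V)$ given $Y$, and let $X'=\lambda U'V'^\top$. The marginal law of $(U',V')$ is the prior. Define
$$e:=\mathbb E\|\widehat X\|_F^2=\mathbb E\langle X,X'\rangle,\qquad q_1:=\frac{\mathbb E\|U^\top U'\|_F^2}{d_1},\qquad q_2:=\frac{\mathbb E\|V^\top V'\|_F^2}{d_2}.$$
Let $\delta=C(\sqrt{r/d}+d^{-1/4})=o(1)$. Outside an event of probability at most $C\exp(-c\sqrt d)$, both $\|U'^\top U'/d_1-I\|_2$ and $\|V'^\top V'/d_2-I\|_2$ are at most $\delta$. By Cauchy–Schwarz, this event contributes less than any power of $1/d$ to the polynomial moments below.

The derivative of a posterior mean $\mathbb E[F\mid Y]$ in a direction $B$ is the posterior covariance of $F$ with $\langle X',B\rangle$. We write ${\rm Var}'$ and ${\rm Cov}'$ for moments over $(U',V')$ alone. Gaussian integration by parts in $U$ gives
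$$e=\lambda\,\mathbb E\langle U,\widehat XV\rangle=\lambda^2\,\mathbb E\sum_{a,j}{\rm Var}'\big((X'V)_{aj}\big)\le\lambda^4\,\mathbb E\|U'V'^\top V\|_F^2\le x^2\big((1+\delta)q_2+o(1)\big). \tag{3.3}$$

Next let $\widehat P=\mathbb E[VV^\top\mid Y]$, so that $d_2q_2=\mathbb E\langle V,\widehat PV\rangle$. Integration by parts in $V$ gives
$$\begin{aligned}d_2q_2&=r\,\mathbb E\,{\rm tr}\,\widehat P+\lambda\,\mathbb E\sum_{b,j}{\rm Cov}'\big((V'V'^\top V)_{bj},(X'^\top U)_{bj}\big)\\&=r^2d_2+\lambda^2\,\mathbb E\,{\rm tr}\big(V^\top V'(V'^\top V')U'^\top U\big)-\mathbb E\,{\rm tr}(\widehat P\widehat X^\top X).\end{aligned}$$
The last expectation equals $\mathbb E\,{\rm tr}(\widehat P\widehat X^\top\widehat X)$, which is nonnegative, so it can be dropped. In the middle term, replacing $V'^\top V'$ by $d_2I$ gives $d_2e$, with an error of at most $d_2\delta x\sqrt{q_1q_2}+o(1)$. Thus
$$q_2\le r^2+e+\delta x\sqrt{q_1q_2}+o(1).$$
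The same bound holds for $q_1$, so $\max\{q_1,q_2\}\le(1+o(1))(r^2+e)$. Inserting this into (3.3) gives $e\le(1+o(1))x^2(r^2+e)$. Since $\limsup x<1$,
$$e\le(1+o(1))\frac{r^2x^2}{1-x^2}. \tag{3.4}$$

**Proof of (ii): concentration.** Take $f=f_x$ if $x$ has a positive limit, and $f(y)=y$ if $x\to0$. By Lemma A.1(iii) in the first case, and directly in the second,
$$\langle f[Y],X\rangle=(1+o_P(1))\frac{rdx}{1-x^2},\qquad\|f[Y]\|_F^2=(1+o_P(1))\frac{d^2}{1-x^2}.$$
We have $|\langle f[Y],X\rangle|\le|\langle f[Z],X\rangle|+C\|X\|_F^2$. The entries of $X$ are uncorrelated, so $\mathbb E\langle f[Z],X\rangle^2\le Crdx$. Hence $\langle f[Y],X\rangle/(rdx)$ is bounded in $L^2$, and the first limit also holds in $L^1$.

Conditioning on $Y$ gives the same limit for $\langle f[Y],\widehat X\rangle$. By Cauchy–Schwarz,
$$\|\widehat X\|_F^2\ge(1-o_P(1))\frac{r^2x^2}{1-x^2}.$$
A nonnegative variable that is at least $1-o_P(1)$ and has mean at most $1+o(1)$ tends to $1$ in $L^1$. Together with (3.4), this proves (ii). ∎

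## 4. A Polynomial-Time Method for Reaching the Cutoff

The estimator of Section 2 searches over all subsets of $\mathcal R$. Algorithm 1 replaces this search by a rough spectral clustering. It uses a small constant $\varrho>0$, and the data are scaled so that $\sigma=1$.

**Algorithm 1** (A list of bounded size from $(A_i)_{i\in\mathcal R}$).

- **Step 1.** Draw independent standard Gaussian matrices $N_i$. Put $A_i'=A_i-N_i/\varrho$ and $A_i''=(A_i+\varrho N_i)/\sqrt{1+\varrho^2}$.
- **Step 2.** Form $G=(\langle A_i',A_j'\rangle)_{i,j\in\mathcal R}-(1+\varrho^{-2})d^2I$. Obtain $G_K$ by keeping only the positive eigenvalues among the $K$ largest. Solve $K$-means for points in $\mathbb R^K$ with Gram matrix $G_K$.
- **Step 3.** For every ordered pair of the resulting groups, form (2.4) from the matrices $A_i''$. Apply the denoisers (3.1) with every parameter pair $(r_{kl},8m_{kl}\log n)$, and return the nonzero outputs, normalized.

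For fixed $K$ and fixed dimension, $K$-means can be solved exactly in polynomial time [9]. Algorithm 1 therefore runs in polynomial time.

**Theorem 4.1.** *In addition to the assumptions of Theorem 2.1(i), suppose that $\Delta:=\min_{k<l}\|M_k-M_l\|_F$ satisfies*
$$\frac{\Delta^2\sqrt n}{\sigma^2d}\to\infty. \tag{c}$$
*Then, for suitable constants $J$ and $\varrho$, Algorithm 1 followed by the procedure of Proposition 2.4 achieves exact recovery w.h.p. in polynomial time.*

**Proof.** Choose $J$ and $\varrho$ with $(1-3/J)(1+\varepsilon)>1+\varrho^2$. Given the labels, the two copies in Step 1 are independent.

Let $\mathbf M$ and $\mathbf E$ be the matrices whose rows are the vectorized means and noises of the $A_i'$. Then ${\rm rank}(\mathbf M)\le K$. W.h.p., the restriction of $\mathbf E$ to the row space of $\mathbf M$ has norm $O(\sqrt n)$, and $\|\mathbf E\mathbf E^\top-(1+\varrho^{-2})d^2I\|_2=O(n+d\sqrt n)$. Consequently,
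$$\tfrac12\mathbf M\mathbf M^\top-bI\preceq G\preceq2\mathbf M\mathbf M^\top+bI,\qquad b=C(n+d\sqrt n).$$
In particular, $\|G-G_K\|_2\le b$. Condition (a) implies $\Delta\to\infty$, so (c) gives $b=o(n\Delta^2)$.

For a partition of $\mathcal R$, let $Q$ be the orthogonal projection that subtracts group means. The $K$-means cost of the partition is ${\rm tr}(QG_KQ)$. For the true partition $Q\mathbf M=0$, so the cost is at most $2Kb$. The optimal partition therefore satisfies
$$\|Q\mathbf M\|_F^2\le K\|Q\mathbf M\|_2^2\le2K(2Kb+2b)=o(n\Delta^2).$$

Apply Lemma A.2 to the points $M_{s_i}$. For each $k$ there is a group over which the average of the $M_{s_i}$ is within $o(\Delta)$ of $M_k$. These groups are distinct. Each misplaced index contributes at least $\Delta^2/4$ to $\|Q\mathbf M\|_F^2$, so only $o(n)$ indices are misplaced.

Condition on the labels and on the first copy. For the groups matched to $k$ and $l$, Step 3 forms $\widetilde X+Z$, where $\widetilde X$ is a linear combination of differences of centers and so has rank $o(d)$. Moreover, $\|\widetilde X-X\|_F=o(\|X\|_F)$ for
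$$X=\Big(\frac{(1-3/J)m_{kl}}{1+\varrho^2}\Big)^{1/2}(M_k-M_l).$$
By (a), Theorem 3.1 applies and gives the margin required in Proposition 2.4. The list has at most $3K^4$ elements. ∎

**Remark 4.2.** Since $x_*\asymp1+L/(rd)$, we have
$$\bar\Delta^2\asymp\sigma^2\Big(\log n+\frac dn\min\{r,\sqrt{n\log n}\}\Big).$$
Thus (c) holds at the cutoff exactly when $r^2/n+n(\log n)^2/d^2\to\infty$, and in that case there is no statistical–computational gap. In the other direction, [14, Theorem 4] gives low-degree evidence that a symmetric rank one mixture with $\Delta^2=o(\sigma^2d/\sqrt n)$ cannot be efficiently distinguished from noise. This suggests that the scale in (c) cannot be improved. We prove no computational lower bound here.

## 5. Conclusion

We have found the separation needed for exact recovery when the centers differ by matrices of sublinear rank, the number of clusters is fixed, and the aspect ratio is bounded. The cutoff is set by the outlying singular values when $r^2\ll n\log n$, and by the bulk of the spectrum when $r^2\gtrsim n\log n$. It provides a benchmark for low rank clustering methods. The constant in Remark 2.3, ranks proportional to $d$, and unbounded aspect ratios are not treated here. It would also be of interest to know whether a convex model of the type in [12] can reach the cutoff under condition (c).

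## Appendix A. Auxiliary Results

### A.1. Spiked Matrices of Sublinear Rank

For $w\notin[-y_+,y_+]$, let $\zeta=\zeta(w)$ be the root of $\zeta+1/\zeta+\omega=w^2$ with $|\zeta|<1$. Put $G_1=(1+\beta^{-1/2}\zeta)/w$ and $G_2=(1+\beta^{1/2}\zeta)/w$, so that $G_1G_2=\zeta$. Let
$$\mathcal Z=d^{-1/2}\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}.$$
The Marchenko–Pastur law states that the normalized traces of the two diagonal blocks of $(w-\mathcal Z)^{-1}$ tend to $G_1$ and $G_2$. Also $\|\mathcal Z\|_2\to y_+$ in probability.

Let $X=\sqrt d\sum_{j\le R}\theta_ju_jv_j^\top$ be a singular value decomposition, with $\theta_j:=0$ for $j>R$, and let $Y=X+Z$. Define $\mathcal Y$ from $Y$ as $\mathcal Z$ is defined from $Z$. Then $\mathcal Y=\mathcal Z+\mathcal U\Theta\mathcal U^\top$, where $\mathcal U$ has the columns $(u_j;0)$ and $(0;v_j)$, and $\Theta$ is block diagonal with blocks $\theta_j\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

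Define the $2\times2$ matrix-valued measure $\nu_\theta$ by
$$\int\frac{d\nu_\theta(y)}{w-y}=\begin{pmatrix}1/G_1&-\theta\\-\theta&1/G_2\end{pmatrix}^{-1}=\frac1{1-\theta^2\zeta}\begin{pmatrix}G_1&\theta\zeta\\\theta\zeta&G_2\end{pmatrix}. \tag{A.1}$$
The resolvent computation below, with $R=1$, shows that $\nu_\theta$ exists as a limit of spectral measures. It is positive semidefinite, has total mass $I_2$, and is weakly continuous in $\theta$. The following facts can be read from (A.1), using $d\zeta/d(w^2)=-\zeta^2/(1-\zeta^2)$.

- The off-diagonal entry $\nu_\theta^{12}$ is odd and has first moment $\theta$.
- There is no atom at $\pm y_+$. If $\theta\le1$, the support lies in $[-y_+,y_+]$.
- If $\theta>1$, there are in addition two atoms, at $\pm y(\theta)$, where $y(\theta)^2=\theta^2+\theta^{-2}+\omega$. The atom at $y(\theta)$ has rank one and off-diagonal entry $\sqrt{g(\theta^2)}/(2\theta)$. Moreover, $\eta(y(\theta))^2=g(\theta^2)$.

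For fixed rank, the outlier formulas are due to [2]. We need them uniformly for $R=o(d)$.

**Lemma A.1.** *Let $X$ be deterministic with $R=o(d)$, and with arbitrary $\theta_j$.*

(i) *For every continuous $f$ vanishing at infinity, $\big\|\mathcal U^\top f(\mathcal Y)\,\mathcal U-\bigoplus_j\int f\,d\nu_{\theta_j}\big\|_2=o_P(1)$.*

(ii) *Uniformly in $i\le d_2$ and $j\le R$,*
$$\eta(y_i)^2\le g(\theta_i^2)+o_P(1)(1+\theta_i^2),\qquad d^{-1/2}\theta_j\,u_j^\top\eta[Y]v_j=g(\theta_j^2)+o_P(1)\theta_j.$$

(iii) *If all $\theta_j\le1$ and $\xi$ has a limit in $(0,1)$, then*
$$\langle f_\xi[Y],X\rangle=d\sum_j\frac{\theta_j^2}{1-\xi\theta_j^2}+o_P(Rd),\qquad\|f_\xi[Y]\|_F^2=(1+o_P(1))\frac{d^2}{1-\xi^2}.$$

**Proof.** (i) Fix a nonreal $w$ and let $B=\mathcal U^\top(w-\mathcal Z)^{-1}\mathcal U$. By rotation invariance, $\mathbb E(w-\mathcal Z)^{-1}$ is block diagonal with two scalar blocks. Hence $\|\mathbb EB-B_0\|_2\to0$, where $B_0=\bigoplus_j{\rm diag}(G_1,G_2)$.

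For a real unit vector $\phi$, the map $Z\mapsto\phi^\top B\phi$ is $O(d^{-1/2})$-Lipschitz. Gaussian concentration and a $1/4$-net of size $9^{2R}=\exp(o(d))$ give $\|B-B_0\|_2=o_P(1)$.

The Woodbury identity gives $\mathcal U^\top(w-\mathcal Y)^{-1}\mathcal U=(B^{-1}-\Theta)^{-1}$. Both this matrix and $(B_0^{-1}-\Theta)^{-1}$ have norm at most $|{\rm Im}\,w|^{-1}$. Their difference therefore has norm at most $|{\rm Im}\,w|^{-2}\|B^{-1}-B_0^{-1}\|_2=o_P(1)$, whatever $\Theta$ is. This proves (i) for $f(y)=1/(w-y)$. These functions span a dense subspace of the continuous functions vanishing at infinity, so (i) follows.

(ii) Fix a real $w>y_+$. Part (i) with $\Theta=0$, together with $\|\mathcal Z\|_2\to y_+$, shows that again $\|B-B_0\|_2=o_P(1)$. By Sylvester's law of inertia, the number of eigenvalues of $\mathcal Y$ above $w$ equals the number of eigenvalues of $B^{1/2}\Theta B^{1/2}$ above $1$. By Ostrowski's theorem, the latter matrix has eigenvalues $\pm(1+o_P(1))\theta_j\sqrt{\zeta(w)}$.

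Thus $y_i>w$ implies $1/\zeta(w)\le(1+o_P(1))\theta_i^2$, and hence
$$\eta(w)^2=g(1/\zeta(w))\le g(\theta_i^2)+o_P(1)\theta_i^2.$$
A fine finite grid of values of $w$ proves the first claim for $y_i$ in any bounded range. For large $y_i$, Weyl's inequality gives $|y_i-\theta_i|\le C$. Then $\eta(y_i)^2-g(\theta_i^2)\le y_i^2-\theta_i^2+\omega\le C\theta_i$, which is an arbitrarily small multiple of $\theta_i^2$.

For the second claim, apply (i) to $y-\eta(y)$, which vanishes at infinity, and use $\max_j|u_j^\top Zv_j|=o_P(\sqrt d)$. This gives $d^{-1/2}u_j^\top\eta[Y]v_j=\int\eta\,d\nu_{\theta_j}^{12}+o_P(1)$. By the facts listed above, $\theta\int\eta\,d\nu_\theta^{12}=g(\theta^2)$.

(iii) By continuity we may take $\xi$ fixed. Let $w>y_+$ satisfy $\zeta(w)=\xi$. On $[-y_+,y_+]$ we have $\xi f_\xi(y)=y/(w^2-y^2)$, which is the odd part of $1/(w-y)$. By (A.1), $\int f_\xi\,d\nu_\theta^{12}=\theta/(1-\xi\theta^2)$ for $\theta\le1$. Since $\|\mathcal Y\|_2$ is bounded w.h.p., part (i) gives the first claim.

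Let $z_i$ be the normalized singular values of $Z$. The Marchenko–Pastur law gives $d^{-1}\sum_iz_i^2/(w^2-z_i^2)\to\zeta(w)$. Differentiating in $w^2$ gives
$$d^{-1}\sum_i\frac{z_i^2}{(w^2-z_i^2)^2}\to\frac{\xi^2}{1-\xi^2}.$$
This is the second claim for $f_\xi[Z]$. Finally, $\|f_\xi[Y]-f_\xi[Z]\|_F=O(\sqrt{Rd})=o(d)$. ∎

### A.2. Two Elementary Lemmas

**Lemma A.2.** *Let $p_i=\mu_{s_i}+e_i$ be points of a Euclidean space with $\sum_i\|e_i\|^2\le B$, and suppose that each label occurs at least $cn$ times. Consider a partition into at most $K$ groups whose within-group sum of squares is at most $B$. Then a group containing the most points with label $k$ has its mean within $\sqrt{4KB/(cn)}$ of $\mu_k$.*

**Proof.** The group contains at least $cn/K$ points with label $k$. If $\bar p$ is its mean, each of these points satisfies $\|\bar p-\mu_k\|^2\le2\|p_i-\bar p\|^2+2\|e_i\|^2$. Summing over them gives the claim. ∎

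**Lemma A.3.** *Let $H$ be square integrable with mean $h$. Let $p$ and $q$ be the densities of $\alpha H+Z$ and $\alpha h+Z$. Then*
$$\int_{\{p>4q\}}p+\int_{\{q>4p\}}q\le2\alpha^2\,\mathbb E\big\|\mathbb E[H\mid\alpha H+Z]-h\big\|_F^2.$$

**Proof.** The left side is at most $4\int(\sqrt p-\sqrt q)^2\le4\,{\rm KL}(p\|q)$. The I-MMSE formula [7] states that the derivative in $\gamma$ of the mutual information $I(H;\sqrt\gamma H+Z)$ is half the minimum mean squared error. Hence
$${\rm KL}(p\|q)=\frac{\alpha^2}2\mathbb E\|H-h\|_F^2-I(H;\alpha H+Z)=\frac12\int_0^{\alpha^2}\mathbb E\big\|\mathbb E[H\mid\sqrt\gamma H+Z]-h\big\|_F^2\,d\gamma.$$
The integrand is nondecreasing in $\gamma$, which gives the claim. ∎

## Appendix B. Proofs of Propositions

### B.1. Proof of Proposition 2.4

Condition on the labels. W.h.p., every block contains at least $cn$ members of every cluster. Let $\mathcal T$ be a union of two blocks, let $\mathcal V$ be a third block, and let $\mathcal R$ be the rest. It suffices to recover the partition of $\mathcal T$, because any two indices lie in one of the boundedly many sets $\mathcal T$.

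**Shortening the list.** This step is skipped if $|\mathcal W|=O(1)$. The noise on $\mathcal V$ is independent of $\mathcal W$, and $\mathbb P(\chi_n^2>8n)\le2^{n/2}\exp(-2n)=o(4^{-n})$. Hence w.h.p.
$$\sum_{i\in\mathcal V}\langle W,E_i\rangle^2\le8n\qquad\text{for all }W\in\mathcal W.$$
Find a partition of $\mathcal V$ into $K$ groups such that, for every $W\in\mathcal W$, the numbers $\langle W,A_i\rangle$ have within-group sum of squares at most $8n$. The true partition has this property.

For each $k$, choose a group containing the most members of cluster $k$. By Lemma A.2, for every $W\in\mathcal W$, the mean of $\langle W,A_i\rangle$ over this group is within $C$ of $\langle W,M_k\rangle$. Since the margins tend to infinity, different clusters are assigned different groups.

For each ordered pair of groups, keep one $W$ that maximizes the difference of the two group means. This leaves at most $K^2$ matrices, and it lowers the best margin of each pair of clusters by at most $4C$.

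**Clustering the test set.** Let $\Pi$ be the orthogonal projection onto the span of the short list. It has bounded rank and is independent of the noise on $\mathcal T$. W.h.p.,
$$\|\Pi(M_k-M_l)\|_F\ge(1+\varepsilon'/2)\sqrt{8\log n},\qquad\max_{i\in\mathcal T}\|\Pi E_i\|_F\le(1+\varepsilon'/4)\sqrt{2\log n},$$
and $\sum_{i\in\mathcal T}\|\Pi E_i\|_F^2\le Cn$.

Solve $K$-means for $(\Pi A_i)_{i\in\mathcal T}$, which takes polynomial time [9]. The optimal cost is at most $Cn$. By Lemma A.2, the $K$ group means can be matched to the points $\Pi M_k$ with errors $O(1)$. For large $n$, each $\Pi A_i$ is then strictly closest to the mean matched to its own cluster. An optimal partition assigns each point to a closest mean, so it is the true partition. ∎

### B.2. Proof of Proposition 2.5

We reveal to the estimator the value of $t$ and all labels larger than $2$. We show that the posterior probability of the true label vector still tends to zero, because many single labels can be changed at little cost. Fix a label vector whose empirical frequencies are within $n^{-1/3}$ of $\pi$, as holds w.h.p.

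**Increments of the posterior mean.** Put $H_t=\sqrt t\,H$ and $\mathcal I=\{i:s_i\le2\}$. For $S\subset\mathcal I$, let $h_S$ be the posterior mean of $H_t$ given $t$, the labels and $(A_i)_{i\in S}$. Given $t$, it has the law of $\sqrt t\,h(t\gamma_S)$, where $\gamma_S=\sum_{i\in S}\alpha_{s_i}^2$. Note that $\gamma_{\mathcal I}=(1+o(1))m$.

The function $e(\gamma)=\mathbb E\|h(\gamma)\|_F^2$ is nonnegative and nondecreasing. For $\gamma\le\gamma'$, both equal to $(1+o(1))m$, a change of variables gives
$$\int_1^{1+\delta}\big(e(t\gamma')-e(t\gamma)\big)\frac{dt}t\le e\big((1+\delta)\gamma'\big)\log\frac{\gamma'}\gamma\le C(\gamma'-\gamma)\frac{\log n}n.$$
By orthogonality of martingale increments, whenever $|\mathcal I\setminus S|=o(n)$,
$$\mathbb E\|h_{\mathcal I}-h_S\|_F^2\le C\,|\mathcal I\setminus S|\,\frac{\log n}n. \tag{B.1}$$

Let $T$ consist of $\lceil n/\log^2n\rceil$ indices with label $1$. Write $h_0=h_{\mathcal I\setminus T}$, and $h_i=h_{\mathcal I\setminus\{i\}}$ for $i\in T$. Put $\tau=\sqrt{2(1-4\kappa)\log n}$. Then w.h.p.
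$$\|h_0\|_F\le2\tau,\qquad\|h_{\mathcal I}-h_0\|_F\le1,\qquad|\langle H_t-h_{\mathcal I},h_0\rangle|\le\|h_0\|_F. \tag{B.2}$$
The first bound is (2.3), and the second follows from (B.1). For the third, suppose $h_0\ne0$ and let $W=h_0/\|h_0\|_F$. The statistic $\langle\bar A_T,W\rangle/\alpha_1$ estimates $\langle H_t,W\rangle$ with mean squared error $1/(\alpha_1^2|T|)$, and the posterior mean $\langle h_{\mathcal I},W\rangle$ does at least as well.

**Few indices are irregular.** For $i\in T$ and $k=1,2$, let $p_{ik}$ be the conditional density of $A_i$ given $t$, all other observations and labels, and $s_i=k$. Let $q_{ik}$ be the density of $\alpha_kh_i+Z$, with $h_i$ held fixed. Apply Lemma A.3 to the posterior given the other observations. Then use (B.1), which also holds after $s_i$ is changed to $2$. We obtain
$$\mathbb E\Big[\int_{\{p_{ik}>4q_{ik}\}}p_{ik}+\int_{\{q_{ik}>4p_{ik}\}}q_{ik}\Big]\le\frac{C\log n}n. \tag{B.3}$$

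Call $i\in T$ *irregular* if one of the following events occurs, with all densities evaluated at $A_i$:

1. $\|h_i-h_{\mathcal I}\|_F>1$;
2. $p_{i1}>4q_{i1}$;
3. $\langle A_i-\alpha_1h_i,h_i-h_0\rangle>2\sqrt{\log n}\,\|h_i-h_0\|_F$;
4. $q_{i1}\le n^\kappa q_{i2}$ and $q_{i2}>4p_{i2}$.

Events 1 and 2 have probability $O((\log n)/n)$, by (B.1) and (B.3). Outside event 2, the conditional density of $A_i$ is at most $4q_{i1}$. Both $h_i$ and $h_0$ are functions of $t$ and the other observations, so event 3 adds probability at most $4n^{-2}$. On event 4 and outside event 2, the density is at most $4n^\kappa q_{i2}$. By (B.3), this adds probability $O(n^{\kappa-1}\log n)$. Markov's inequality shows that w.h.p. at most $n^{2\kappa}$ indices are irregular.

**Many indices are extreme.** Call $i\in T$ *extreme* if $\langle E_i,h_0\rangle\le-\tau\|h_0\|_F$. Given $h_0$, these events are independent, and each has probability at least $n^{-1+4\kappa-o(1)}$. Hence w.h.p. at least $n^{3\kappa}$ indices are extreme and not irregular.

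For such an index, (B.2) gives $\|h_i-h_0\|_F\le2$ and
$$\begin{aligned}\langle A_i-\alpha_1h_i,h_i\rangle&=\langle A_i-\alpha_1h_i,h_i-h_0\rangle+\langle E_i,h_0\rangle+\alpha_1\langle H_t-h_i,h_0\rangle\\&\le-\tau\|h_0\|_F+C\sqrt{\log n}.\end{aligned}$$
Since $\alpha_1-\alpha_2=1$ and $\|h_0\|_F\le2\tau$, it follows for large $n$ that
$$\log\frac{q_{i2}}{q_{i1}}=-\langle A_i-\alpha_1h_i,h_i\rangle-\tfrac12\|h_i\|_F^2\ge\|h_0\|_F\big(\tau-\tfrac12\|h_0\|_F\big)-C\sqrt{\log n}\ge-\kappa\log n.$$
Events 2 and 4 do not occur, so $p_{i2}\ge n^{-\kappa}p_{i1}/16$.

Changing $s_i$ from $1$ to $2$ multiplies the posterior probability of the label vector by $\pi_2p_{i2}/(\pi_1p_{i1})\ge cn^{-\kappa}$. There are at least $n^{3\kappa}$ such changes. Thus the true label vector has posterior probability at most $Cn^{-2\kappa}$ w.h.p. A partition corresponds to at most $K!$ label vectors, so any estimator succeeds with probability at most $K!\,Cn^{-2\kappa}+o(1)$. ∎
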